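\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}

\title{An Analysis of Scalarization for Linear Multi-Task Networks of Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Context}

A model shared by several tasks is usually trained by \emph{scalarization}, i.e.\ by minimizing a weighted sum of the task losses. Experiments suggest that this simple method is hard to beat \cite{kurin,xin}, which raises the question of whether it can reach every optimal trade-off. Hu et al.\ \cite{hu} studied the question for linear networks with $k$ tasks and a shared layer $F$ of width $q<k$. Up to additive constants, training with squared losses solves:
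\begin{equation}
\argmin_{F,a_1,\dots,a_k}\ \sum_{i=1}^k\lambda_iL_i\qquad\text{with: } L_i=\|XFa_i-g_i\|^2 \label{eq:net}
\end{equation}
Here $X$ is the data matrix, $F$ has $q$ columns, $a_i\in\R^q$ is the head of task $i$, and $g_i$ is the projection of its target on the column space of $X$. We assume throughout that the $g_i$ are linearly independent, so that their Gram matrix $G$ is positive definite.

An achievable loss vector is a \emph{Pareto optimum} if no other one is less than or equal to it in every coordinate. It is \emph{accessible} if it is optimal in \eqref{eq:net} for some nonzero $\lambda\ge0$. Scalarization is \emph{complete} if all Pareto optima are accessible.

Hu et al.\ characterized completeness at the two extreme widths. For $q=1$, it holds iff negating some of the $g_i$ makes $G$ entrywise non-negative. For $q=k-1$, the same condition applies to $G^{-1}$. They left the widths in between open, and we know of no later characterization. The extremes do not determine the answer. For example, take:
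\begin{equation}
G=\begin{pmatrix}2&1&1&1\\1&2&0&0\\1&0&2&0\\1&0&0&2\end{pmatrix}\label{eq:star}
\end{equation}
This matrix passes both tests (for the second, negate $g_1$), yet we will see that scalarization is incomplete at width $2$.

We settle the problem for every width. Let $\Gamma_q$ be the graph whose vertices are the $q$-element sets of tasks. Join $I$ and $J$ when $|I\cap J|=q-1$ and $\det G[I,J]\ne0$, and give the edge the sign of this minor. The graph is \emph{balanced} \cite{harary} if the signs along every cycle have positive product. Equivalently, there are $\chi_I\in\{\pm1\}$ such that:
\begin{equation}
\chi_I\,\chi_J\,\det G[I,J]\ge0\qquad\text{whenever }|I\cap J|=q-1\label{eq:bal}
\end{equation}
We prove that \emph{scalarization is complete at width $q$ iff $\Gamma_q$ is balanced}. We also prove that deciding completeness is coNP-hard when the width is part of the input.

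Related phenomena appear in the analysis of regularized training by Lombardi et al.\ \cite{lombardi}. They observe that every competing solution puts a bound on the multipliers that can select a given constrained optimum, and that these bounds may be incompatible. As a separate weakness, they note that one multiplier may give several tied optima. The main step below is to show that, for model \eqref{eq:net}, the two phenomena are equivalent unless the tasks split into orthogonal groups. We can then find inaccessible optima by locating ties.

\section{Analysis}

We first eliminate the network parameters. Let $Q=G^{-1}$. For a subspace $W\subseteq\R^k$ with a $Q$-orthonormal basis $(w^a)$, put $L_i(W)=\sum_a(w^a_i)^2$. Let $\mathcal L$ be the compact set of vectors $L(W)$ with $\dim W=k-q$.

The map $v\mapsto(g_i^\top v)_i$ is an isometry from the span of the $g_i$ onto $(\R^k,Q)$. Hence $L(W)$ is the loss vector, with optimal heads, of a network whose features $XF$ span the orthogonal complement of the preimage of $W$ in that span. Conversely, the features of any network are orthogonal to some such preimage, so its losses are at least $L(W)$. We may therefore replace \eqref{eq:net} by:
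\begin{equation}
\mathbf{PR}(\lambda):\quad\argmin_{\dim W=k-q}\ \lambda^\top L(W)
\end{equation}
Write $\Lambda=\diag(\lambda)$. The operator $G\Lambda$ is $Q$-self-adjoint, with eigenvalues $\alpha_1\ge\dots\ge\alpha_k$, and $\lambda^\top L(W)$ is the trace of its compression to $W$. Thus $W$ is stationary iff it is invariant, i.e.\ $\Lambda W\subseteq QW$. By Ky Fan's principle, $W$ is optimal iff it is invariant and carries the eigenvalues $\alpha_{q+1},\dots,\alpha_k$.

We write $M[I]$ for a principal submatrix, $n_+(M)$ for the number of positive eigenvalues, and $\R^I$ for the vectors supported on $I$. The Schur complement of $G[S]$ in $G$ is denoted by $G/S$.

\paragraph{Internal and Conical Ties}

For $\lambda>0$, PR has several optimal subspaces iff $\alpha_q=\alpha_{q+1}$. Scale $\lambda$ so that this value is $1$, and put $D=\Lambda^{-1}$ and $K=\ker(G-D)$. The tied eigenspace is $DK$, and the condition becomes:
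\begin{equation}
n_+(G-D)<q<n_+(G-D)+\dim K\label{eq:tie}
\end{equation}
A positive diagonal matrix $D$ satisfying \eqref{eq:tie} is called a \emph{tie}.

The \emph{groups} of tasks are the connected components of the graph with edges $\{i,j\}$ for $G_{ij}\ne0$. The kernel $K$ is a direct sum over the groups. A tie is \emph{internal} if some group carries at least two dimensions of $K$. It is \emph{conical} if $\dim K=2$ and a $k\times2$ basis matrix of $K$ has three pairwise independent rows. In that case the outer products $uu^\top$ of these three rows span the symmetric $2\times2$ matrices.

We will use some standard facts on Schur complements. Suppose that $(G-D)[J^c]$ is nonsingular, and let $\sigma_J(D)$ be its Schur complement, a matrix indexed by $J$. Each $z\in\R^J$ has a unique \emph{lift} $\hat z\in\R^k$ that agrees with $z$ on $J$ and satisfies $(G-D)\hat z\in\R^J$. The inertia of $G-D$ is the sum of those of $(G-D)[J^c]$ and $\sigma_J$, and $K$ consists of the lifts of $\ker\sigma_J$. Writing $\hat z_l=u_l^\top z$, we have:
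\begin{equation}
\hat z^\top(G-D)\hat z=z^\top\sigma_Jz,\qquad \partial\sigma_J/\partial D_l=-u_lu_l^\top\label{eq:schur}
\end{equation}
If restriction to $J$ is an isomorphism $K\to\R^J$, then $(G-D)[J^c]$ is nonsingular and $\sigma_J=0$. Indeed, let $v\in\R^{J^c}$ satisfy $(G-D)v\in\R^J$. The latter vector is orthogonal to $K$, so it vanishes. Then $v\in K\cap\R^{J^c}=\{0\}$.

\begin{theorem}\label{th:con}
If there is an internal tie, then there is a conical tie.
\end{theorem}

\begin{proof}
Choose $J$ so that $K\to\R^J$ is an isomorphism. Since the tie is internal, $J$ contains two tasks $i,j$ of the same group. Put $r=q-n_+(G-D)$, so that $0<r<|J|$. Slightly decrease $D$ at $r-1$ indices of $J\setminus\{i,j\}$, and slightly increase it at the other indices of that set. With $R=\{i,j\}^c$, the matrix $(G-D)[R]$ is now nonsingular with $q-1$ positive eigenvalues, and $\sigma_{\{i,j\}}=0$.

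The off-diagonal entry of $\sigma_{\{i,j\}}$ equals $\pm h/\det(G-D)[R]$, where:
\[
h=\det(G-D)[R\cup i,R\cup j]
\]
The polynomial $h$ depends only on the $D_l$ with $l\in R$, and is affine in each of them. It is not identically zero. To see this, take a shortest path from $i$ to $j$ in their group. The coefficient of the product of all $D_l$ off the path is, up to sign, the product of the entries of $G$ along the path.

Expand $h$ in the increments $\delta_l$ around the current $D$. There is no constant term. Choose a monomial $c\prod_{l\in B}\delta_l$ with $c\ne0$ and $B$ minimal under inclusion. When the increments outside $B$ vanish, $h$ equals this monomial. Keep one increment $\delta_l$, $l\in B$, at zero, and make the others in $B$ small and nonzero. Then $h=0$ and $\partial h/\partial D_l\ne0$.

Small changes of $D_i$ and $D_j$ restore $\sigma_{\{i,j\}}=0$, giving a tie with $\dim K=2$. The basis of lifts has rows $u_i=(1,0)$ and $u_j=(0,1)$. By \eqref{eq:schur}, both entries of $u_l$ are nonzero, so the tie is conical.
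\end{proof}

\paragraph{Ties Across Groups}

The remaining ties do no harm, because a network can interpolate between orthogonal groups of tasks.

\begin{theorem}\label{th:cvx}
If there is no internal tie, then $\mathcal L+\R^k_{\ge0}$ is convex, and every Pareto optimum is a limit of optima of PR with strictly positive weights.
\end{theorem}

\begin{proof}
We first show that the optimal loss vectors form a convex set for each $\lambda>0$. Without a tie, this set is a point. At a tie, the tied eigenspace has a $Q$-orthonormal basis $x^1,\dots,x^m$ whose members lie in distinct groups. The optimal subspaces are $W_-\oplus W'$. Here $W_-$ carries the eigenvalues below the tied one, and $W'$ is any subspace of the tied eigenspace of a fixed dimension $r$. If $P$ is the projector onto $W'$ in this basis, disjointness of the supports gives:
\[
L_i(W_-\oplus W')=L_i(W_-)+\sum_a(x_i^a)^2P_{aa}
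\]
By Horn's theorem \cite{horn}, the diagonals of real orthogonal projectors of rank $r$ are exactly the vectors in $[0,1]^m$ with sum $r$. The claim follows.

Now take $z\in\conv\mathcal L$, and let $y^n$ minimize $\sum_i\exp(n(y_i-z_i))$ over $y\in\conv\mathcal L$. The gradient at $y^n$ is a positive vector $\lambda$, and $y^n$ minimizes $\lambda^\top y$ over $\conv\mathcal L$. By the claim, $y^n$ belongs to $\mathcal L$ and is optimal for PR($\lambda$). Comparison with $z$ gives $y^n_i\le z_i+(\log k)/n$. Hence every limit point of $(y^n)$ lies in $\mathcal L$ and is at most $z$, which proves convexity. If $z$ is a Pareto optimum, the limit point must be $z$.
\end{proof}

The second half of the proof is a form of the classical density argument of \cite{abb}.

\paragraph{From Ties to Inaccessible Optima}

Near a conical tie, we break the tie and follow the losing eigenvector. The resulting model is still Pareto optimal, as an augmented Lagrangian in the style of \cite{hestenes} will show. However, the bounds that its competitors put on the weights are incompatible, except for weights carried by perfectly fitted tasks. A last perturbation removes that exception.

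\begin{theorem}\label{th:inacc}
If there is a conical tie, then some Pareto optimum is inaccessible.
\end{theorem}

\begin{proof}
Rescaling the $g_i$ multiplies the losses by positive constants, so we may assume that the tie is $D=I$. Then $Q$ acts as the identity on $K$. The optima of PR($\mathbf1$) form a circle of subspaces $W_-\oplus\R x$, where $x$ is a unit vector of $K$ taken up to sign. Their losses are $L_i(W_-)+x_i^2$. Since the tie is conical, the numbers $x_i^2$ determine $xx^\top$ linearly. Thus $L$ is injective on the circle and has nonzero derivative along it.

Let $T_0$ be the set of coordinates that do not vanish identically on $K$. For $i,j\in T_0$, the function $x_ix_j$ is a non-constant trigonometric polynomial on the circle. We can therefore fix $x$ so that the Euclidean projector $\Pi_0$ onto $W_0=W_-\oplus\R x$ has no zero entry in $T_0\times T_0$. Let $y$ complete $x$ to an orthonormal basis of $K$.

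Since the tie is conical, there is a diagonal $\Delta$ with $x^\top\Delta x=1$, $y^\top\Delta y=-1$ and $x^\top\Delta y=0$. Put $\Lambda_\varepsilon=I+\varepsilon\Delta=\diag(\lambda^\varepsilon)$. By analytic perturbation theory \cite{kato}, $G\Lambda_\varepsilon$ has eigenvectors $x_\varepsilon=x+O(\varepsilon)$ and $y_\varepsilon=y+O(\varepsilon)$. Their eigenvalues are $1+\varepsilon+O(\varepsilon^2)$ and $1-\varepsilon+O(\varepsilon^2)$, respectively. Let $W_\varepsilon$ be spanned by $x_\varepsilon$ and the invariant subspace that continues $W_-$. Then $W_\varepsilon\to W_0$ and $\Lambda_\varepsilon W_\varepsilon=QW_\varepsilon$.

\emph{Step 1: $W_\varepsilon$ minimizes an increasing function of the losses.} Define:
\[
\Phi_\varepsilon(W)=\sum_i\phi_i(L_i(W))\qquad\text{with: }\phi_i(s)=\lambda_i^\varepsilon s+\kappa\,(s-L_i(W_\varepsilon))^2
\]
Here $\kappa>0$ is fixed, and small enough that $\phi_i'>0$ on the range $[0,G_{ii}]$ of $L_i$ for all small $\varepsilon$.

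The unique global minimizer of $\Phi_0$ is $W_0$, and it is nondegenerate. Indeed, write nearby subspaces as graphs of matrices $(z_{ab})$ from $W_0$ to its complement, in a $Q$-orthonormal eigenbasis. The second-order term of $\mathbf1^\top L$ is $\sum(\alpha_b-\alpha_a)z_{ab}^2$. It is non-negative and vanishes only along the circle, where the penalty has positive second derivative.

Now $\Phi_\varepsilon\to\Phi_0$ in $C^2$ on a compact manifold. For small $\varepsilon$, therefore, $\Phi_\varepsilon$ has exactly one stationary point in a fixed neighborhood of $W_0$, and this point is its unique global minimizer. Since $W_\varepsilon$ is stationary, it is that minimizer.

\emph{Step 2: the bounds on the weights are incompatible.} Take $\varepsilon>0$ small and put $Z=\{i:L_i(W_\varepsilon)=0\}$. Suppose that $W_\varepsilon$ minimizes $\mu^\top L$ among the $(k-q)$-dimensional subspaces of $\R^{Z^c}$, for some nonzero $\mu\ge0$ supported on $Z^c$. Let $M=\diag(\mu)$.

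The $Q$-orthogonal complement $W'$ of $W_\varepsilon$ is also its $\Lambda_\varepsilon$-orthogonal complement, so it contains $\R^Z$. Stationarity gives $v^\top Mw=0$ for $w\in W_\varepsilon$ and $v\in W'\cap\R^{Z^c}$. The same holds trivially for $v\in\R^Z$. Hence $\Lambda_\varepsilon^{-1}M$ commutes with the $\Lambda_\varepsilon$-orthogonal projector $\Pi_\varepsilon$ onto $W_\varepsilon$.

As $\Pi_\varepsilon\to\Pi_0$, this projector has no zero entry in $T_0\times T_0$, while its rows and columns in $Z$ vanish. Consequently, there is $c\ge0$ such that:
\[
T_0\subseteq T:=\{i\notin Z:\mu_i=c\lambda_i^\varepsilon\}
\]
Moreover, $\Pi_\varepsilon$ commutes with truncation to $T$. The truncations $\tilde x,\tilde y$ of $x_\varepsilon,y_\varepsilon$ therefore lie in $W_\varepsilon$ and $W'\cap\R^{Z^c}$, respectively. Since $x,y\in\R^{T_0}$, truncation changes these eigenvectors by $O(\varepsilon)$, uniformly in $T$. The Rayleigh quotient $\rho(v)=v^\top\Lambda_\varepsilon v/v^\top Qv$ is stationary at eigenvectors, so:
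\[
\rho(\tilde x)=1+\varepsilon+O(\varepsilon^2)\ >\ \rho(\tilde y)=1-\varepsilon+O(\varepsilon^2)
\]
For a nonzero $w\in W_\varepsilon$, consider the competitor spanned by $\tilde y$ and the $Q$-orthogonal complement of $w$ in $W_\varepsilon$. Passing to it changes $\mu^\top L$ by:
\[
c\,\rho(\tilde y)-\frac{w^\top Mw}{w^\top Qw}
\]
If $c>0$, this is negative for $w=\tilde x$. If $c=0$, it is negative for any $w$ with $w^\top Mw>0$, and such a $w$ exists by the definition of $Z$. Both cases contradict the choice of $\mu$.

No such $\mu$ exists, so by convex separation there is $z\in\conv\mathcal L$ with:
\begin{equation}
z_i=0\quad(i\in Z),\qquad z_i<L_i(W_\varepsilon)\quad(i\notin Z)\label{eq:z}
\end{equation}

\emph{Step 3: removing the zero losses.} Keep $\varepsilon$ fixed, and let $W^n$ minimize:
\[
\Psi_n(W)=\sum_{i\notin Z}\phi_i(L_i(W))+n\sum_{i\in Z}L_i(W)^2
\]
This function is strictly increasing in each loss, so $L(W^n)$ is a Pareto optimum. Any limit point of $(W^n)$ has zero losses on $Z$, and its $\Phi_\varepsilon$ value is at most that of $W_\varepsilon$. By Step 1, $W^n\to W_\varepsilon$.

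Suppose that $L_i(W^n)=0$ for some $i\in Z$. Let $\nu_j\ge0$ be the derivative of $\Psi_n$ with respect to $L_j$ at $W^n$. Then $\nu_i=0$, and $\nu_j>0$ for every coordinate that does not vanish on $W^n$. Thus $\diag(\nu)$ is injective on $W^n$, and stationarity gives $\diag(\nu)W^n=QW^n$. In particular, $e_i$ is $Q$-orthogonal to $W^n$.

Rotate a $Q$-unit vector $w\in W^n$ towards $e_i$ by an angle $\theta$. Each $L_j$ with $j\ne i$ falls by $w_j^2\sin^2\theta$, and $L_i$ becomes $\sin^2\theta/Q_{ii}$. So $\Psi_n$ changes by $-\theta^2\sum_j\nu_jw_j^2+O(\theta^4)$, contradicting minimality.

All losses of $W^n$ on $Z$ are therefore positive. By \eqref{eq:z}, for large $n$ we have $L_i(W^n)>z_i$ for every $i$. Since $z\in\conv\mathcal L$, no nonzero $\lambda\ge0$ makes $W^n$ optimal.
\end{proof}

\paragraph{Balance vs Orientation}

It remains to detect internal ties from $G$. We borrow an idea from molecular physics \cite{lh}: a real eigenvector changes sign when carried around a conical crossing of eigenvalues. The work lies in showing that finitely many loops, the cycles of $\Gamma_q$, detect every such sign change.

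To include zero and infinite weights, take $t\in[0,1]^k$ and $T=\diag(t)$, and define:
\begin{align*}
A(t)&=T^{1/2}GT^{1/2}-(I-T)\\
\Omega&=\{t\in[0,1]^k:\det A(t)\ne0,\ n_+(A(t))=q\}
\end{align*}
On the coordinates with $t_i>0$, the matrix $A(t)$ is congruent to $G-D$ with $D_i=(1-t_i)/t_i$. On the other coordinates it is $-I$. The set $\Omega$ is relatively open in the cube. A vertex $\mathbf1_I$ lies in $\Omega$ iff $|I|=q$, and the positive eigenspace of $A$ there is $\R^I$. We write $e_I$ for its standard orientation.

An \emph{orientation} on a subset of $\Omega$ is a continuous choice of orientation of the positive eigenspace of $A(t)$. It can be specified on any continuous family of $q$-dimensional subspaces on which $A(t)$ is positive definite, since these project isomorphically onto the positive eigenspace.

\begin{theorem}\label{th:or}
The set $\Omega$ has an orientation iff $\Gamma_q$ is balanced.
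\end{theorem}

\begin{proof}
The function $\det A(t)=\det(GT-I+T)$ is affine in each $t_i$, and has sign $(-1)^{k-q}$ on $\Omega$. So an axis-parallel segment across the cube meets $\Omega$, if at all, in an interval containing an endpoint. It follows that, for each face $E$ of the cube, every point of $\Omega\cap E$ is joined to a vertex within $\Omega\cap E$. An orientation on $\Omega\cap E$ is thus determined by its values at the vertices.

\emph{Step 1: edges of $\Gamma_q$.} Consider the square on which $t_i,t_j$ are free, $t=1$ on a set $S$ of size $q-1$, and $t=0$ elsewhere. Put $C=G/S$, $I=S\cup i$ and $J=S\cup j$. Eliminating $S$ from $A(t)$ leaves the following block on $\{i,j\}$:
\[
B(t)=\begin{pmatrix}t_iC_{ii}-1+t_i&\sqrt{t_it_j}\,C_{ij}\\ \sqrt{t_it_j}\,C_{ij}&t_jC_{jj}-1+t_j\end{pmatrix}
\]
A point of the square lies in $\Omega$ iff $\det B(t)<0$. If $C_{ij}=0$, no full segment in direction $i$ lies in $\Omega$.

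If $C_{ij}\ne0$, such a segment exists: choose $t_j$ so that $B_{jj}$ is small and positive. Hence $\mathbf1_I$ and $\mathbf1_J$ are joined in $\Omega$ within the square. Normalize the unit eigenvector $\beta$ for the positive eigenvalue of $B(t)$ by $\beta_i\ge0$ and $C_{ij}\beta_j\ge0$. This choice is continuous. The basis of $\R^S$, followed by the lift of $\beta$, gives an orientation on the part of $\Omega$ in the square. Its values at the two vertices are $e_S\wedge e_i$ and $\sign(C_{ij})\,e_S\wedge e_j$.

The minor of $G$ with rows $(S,i)$ and columns $(S,j)$ is $C_{ij}\det G[S]$. So $C_{ij}\neq0$ iff $I,J$ are adjacent in $\Gamma_q$, and transport across the square then takes:
\begin{equation}
e_I\ \longmapsto\ \sign(\det G[I,J])\,e_J\label{eq:transport}
\end{equation}
If $\Omega$ has an orientation, its vertex values $\chi_Ie_I$ therefore satisfy \eqref{eq:bal}.

\emph{Step 2: extension over faces.} Conversely, let $\chi$ satisfy \eqref{eq:bal}. We show by induction on $\dim E$ that $\Omega\cap E$ has an orientation with vertex values $\chi_Ie_I$. This is trivial in dimension zero.

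Choose a free coordinate $i$ and write $E=E'\times[0,1]$. For $s\in\{0,1\}$, let $O_s$ consist of the points of $\Omega\cap E$ that stay in $\Omega$ when $t_i$ is set to $s$. These two relatively open sets cover $\Omega\cap E$. Orient $O_s$ by transport from the facet $t_i=s$ in direction $i$. The overlap is $N\times[0,1]$, where $N\subseteq E'$ is the set of points whose whole segment lies in $\Omega$. We must show that the two orientations agree there. Their relative sign is locally constant on $N$.

If $\dim E'=0$, then $N$ is empty. If $\dim E'=1$, let $S$ be the set of coordinates fixed at $1$. We have $n_+\le|S|+1$ when $t_i=0$, and $n_+\ge|S|+1$ when $t_i=1$. So $N$ is empty unless $|S|=q-1$, and then agreement follows from Step 1 and \eqref{eq:bal}.

Let $\dim E'\ge2$. Over a boundary point of $E'$, the segment lies in a proper face of $E$, so agreement follows from induction and uniqueness. It suffices to join every point of $N$, within $N$, to the boundary of $E'$.

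\emph{Step 3: reaching the boundary.} Take a point of $N$ in the relative interior of $E'$, and two free coordinates $j,l$ of $E'$. Let $f_s$ denote $\det A$ at $t_i=s$. Inertia is constant while the determinant is nonzero, so we need a path to the boundary on which $f_0f_1\ne0$.

Let $R=\{m\ne i:t_m>0\}$, $M=(G-D)[R]$ and $b=G[R,i]$. We have:
\[
f_0=\pm\det M\prod_{m\in R}t_m,\qquad f_1=-(G_{ii}-b^\top v)f_0\qquad\text{with: }Mv=b
\]
Suppose first that $v_j=0$. Changing $t_j$ then preserves $Mv=b$, so $f_1$ remains a fixed nonzero multiple of $f_0$. Since $f_0$ is affine in $t_j$, we can reach one of the two endpoints without meeting a zero. The case $v_l=0$ is the same.

Otherwise, put $w=v_le_j-v_je_l$ and $p=M^{-1}w$. For $m\in\{j,l\}$, move along:
\[
D_m(\tau)=D_m+\frac{\tau w_m}{v_m+\tau p_m}
\]
Then $M(\tau)(v+\tau p)=b$ and $b^\top p=v^\top w=0$, so again $f_1/f_0$ is constant. With $\gamma=(M^{-1})_{jl}$, the determinant formula for a rank-two update gives:
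\[
\frac{\det M(\tau)}{\det M}\,(v_j+\tau p_j)(v_l+\tau p_l)
=\det\begin{pmatrix}v_j+\tau\gamma w_l&-\tau\gamma w_l\\-\tau\gamma w_j&v_l+\tau\gamma w_j\end{pmatrix}=v_jv_l
\]
In the coordinates of the cube, the path is:
\[
t_m(\tau)=\frac{v_m+\tau p_m}{d_m(\tau)}\qquad\text{with: }d_m(\tau)=(1+D_m)(v_m+\tau p_m)+\tau w_m
\]
Since $v_mw_m\ne0$, this is a non-constant M\"obius function, so it takes the value $0$ or $1$ at some real $\tau$. Let $\tau^*$ be such a parameter of smallest modulus, over both choices of $m$. The path from $0$ to $\tau^*$ stays in $E'$ and ends on its boundary. By the determinant identity, $f_0\,d_j\,d_l$ is a nonzero constant along the path. By continuity, $f_0$ and $f_1$ are nonzero up to and including $\tau^*$.
\end{proof}

\paragraph{Completeness at Any Width}

We can now combine the four results.

\begin{theorem}\label{th:main}
For every positive definite $G$ and every $1\le q<k$, the following are equivalent:
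\begin{itemize}
\item[(a)] scalarization is complete;
\item[(b)] $\mathcal L+\R^k_{\ge0}$ is convex;
\item[(c)] there is no internal tie;
\item[(d)] $\Gamma_q$ is balanced.
\end{itemize}
If the tasks form a single group, these conditions hold iff PR$(\lambda)$ has a unique optimal subspace for every $\lambda>0$.
\end{theorem}

\begin{proof}
Theorems~\ref{th:con} and~\ref{th:inacc} give (a)$\Rightarrow$(c), and Theorem~\ref{th:cvx} gives (c)$\Rightarrow$(b). A supporting hyperplane at each Pareto optimum gives (b)$\Rightarrow$(a). With a single group every tie is internal, which explains the last assertion.

\emph{(d)$\Rightarrow$(c).} Suppose that there is an internal tie, hence a conical one. Let $i,j,l$ index three pairwise independent rows of its kernel basis. By \eqref{eq:schur}, the map $(D_i,D_j,D_l)\mapsto\sigma_{\{i,j\}}$ is a local diffeomorphism onto a neighborhood of the zero symmetric matrix. For small $\eta>0$, there is thus a loop of positive diagonal matrices on which:
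\[
\sigma_{\{i,j\}}=\eta\begin{pmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{pmatrix},\qquad0\le\theta\le2\pi
\]
It corresponds to a loop in $\Omega$. Fix a basis of a $(q-1)$-dimensional subspace of $\R^{\{i,j\}^c}$ on which $G-D$ stays positive definite, and append the lift of $(\cos\frac\theta2,\sin\frac\theta2)$. This frame spans a positive subspace and returns with its last vector negated. So $\Omega$ has no orientation, and $\Gamma_q$ is unbalanced by Theorem~\ref{th:or}.

\emph{(c)$\Rightarrow$(d).} Let $H$ be a group, and let $r$ satisfy $0<r<|H|$ and $0\le q-r\le k-|H|$. Then $G[H]$ has no tie at width $r$. Otherwise we could extend that tie by very small diagonal entries at $q-r$ tasks outside $H$, and very large ones at the rest. This would give an internal tie of $G$.

The top $r$-dimensional eigenspace of $(\Lambda^{1/2}G\Lambda^{1/2})[H]$ therefore varies continuously over the convex set of positive weights, and can be oriented continuously. This is trivially true for $r=0$ and $r=|H|$ as well. For $t\in(0,1)^k$ and $\lambda_i=t_i/(1-t_i)$, we have:
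\[
A(t)=(I-T)^{1/2}\,(\Lambda^{1/2}G\Lambda^{1/2}-I)\,(I-T)^{1/2}
\]
The number $r$ of positive eigenvalues carried by each group is locally constant on $\Omega$, and these numbers sum to $q$. Direct sums of the oriented eigenspaces, multiplied by $(I-T)^{-1/2}$, thus orient $\Omega\cap(0,1)^k$. Every loop in $\Omega$ can be deformed into this set by a slight contraction towards the center of the cube. Hence $\Omega$ has an orientation, and Theorem~\ref{th:or} applies.
\end{proof}

For $q=1$, the edge signs are those of the entries of $G$. For $q=k-1$, they are those of $G^{-1}$, up to cofactor signs that can be absorbed in $\chi$. We thus recover both criteria of \cite{hu}. The matrix \eqref{eq:star} has a single group and eigenvalues $2+\sqrt3,\,2,\,2,\,2-\sqrt3$. Equal weights give a tie at width $2$, so scalarization is incomplete there.

In general multi-objective problems, almost every positive weight vector has only one optimal loss vector \cite{ks}. Theorem~\ref{th:main} shows that, in our model, the exceptional weights decide completeness.

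\paragraph{Generic Tasks}

Suppose that none of the minors in \eqref{eq:bal} vanishes. Then $\Gamma_q$ is the graph of the polytope $\{t\in[0,1]^k:\sum_it_i=q\}$. The cycles of a polytope's graph are generated by its two-dimensional faces, which here are triangles. Each triangle of $\Gamma_q$ has the form $\{S\cup i,S\cup j,S\cup l\}$ or $\{U\setminus i,U\setminus j,U\setminus l\}$. Therefore scalarization is complete iff:
\[
C_{ij}\,C_{jl}\,C_{li}>0\qquad\text{for all distinct }i,j,l
\]
for every $C=G/S$ with $|S|=q-1$ and every $C=G[U]^{-1}$ with $|U|=q+1$. In the generic case, \emph{every failure is witnessed by three signs}.

\paragraph{Computational Issues}

A graph traversal tests \eqref{eq:bal} in $\binom kq$ times a polynomial number of steps. This is polynomial when $q$ or $k-q$ is fixed. To see that the general problem is hard, we consider tasks that lie close to a common $q$-dimensional space. The reduction relies on the known hardness of testing general position \cite{khachiyan}, for which we use a modified moment curve as in \cite{erickson}.

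\begin{theorem}\label{th:hard}
Let $V$ be a $k\times q$ matrix of rank $q$ with positive entries, and let $G=VV^\top+\varepsilon^2I$. For all sufficiently small $\varepsilon>0$, scalarization is complete at width $q$ iff every $q$ rows of $V$ are independent. Deciding completeness from rational training data is coNP-hard, even when $k=2q$.
\end{theorem}

\begin{proof}
Let $p_I$ be the minor of $V$ with rows $I$. We have $\det G[I,J]=p_Ip_J+O(\varepsilon^2)$. If no $p_I$ vanishes, then $\chi_I=\sign p_I$ satisfies \eqref{eq:bal} for small $\varepsilon$. When $V$ is integral and the entries of $VV^\top$ are at most $m$, it suffices that $\varepsilon^2\,q\,q!\,(m+1)^q<1$.

If some $p_I$ vanishes, take a minimal dependent set of at most $q$ rows. Extend it to a set $U$ of $q+1$ rows of rank $q$. The linear dependence among these rows has a zero coefficient, and it is an eigenvector of $G[U]^{-1}$ for the largest eigenvalue $\varepsilon^{-2}$. The matrix $G[U]^{-1}$ is irreducible, because $G[U]$ has positive entries. If $\Gamma_q$ were balanced, then \eqref{eq:bal} on the $q$-subsets of $U$ would make $G[U]^{-1}$ non-negative after sign changes of the coordinates. By the Perron--Frobenius theorem, its top eigenvector could have no zero entry. Hence $\Gamma_q$ is unbalanced for every $\varepsilon>0$.

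For hardness, take a Subset Sum instance with positive integers $b_1,\dots,b_q$, where $q\ge2$, and a positive target $\beta$. Put $H=1+\beta+\sum_ib_i$ and $\Theta=\beta+H\sum_{i=1}^q4^i$. Consider the $2q$ distinct numbers $4^iH$ and $4^iH+b_i$. A subset with sum $\Theta$ must contain exactly one number from each pair. So $q$ of the numbers sum to $\Theta$ iff the instance is solvable.

For each of these numbers $a$, give $V$ the row:
\[
(1,\ a,\ \dots,\ a^{q-2},\ a^q-\Theta a^{q-1}+c)
\]
where $c=\Theta\max_a a^{q-1}$ makes all entries positive. The rank is $q$, since a nonzero polynomial of degree at most $q$ cannot have $2q$ roots. The minor $p_I$ is a nonzero Vandermonde determinant times $\sum_{a\in I}a-\Theta$. Thus some minor vanishes iff the instance is solvable.

Finally, choose a rational $\varepsilon$ of polynomial length as above. Let $X$ be the identity, and let the targets be the rows of $(V\ \ \varepsilon I)$. Their Gram matrix is $G$, and scalarization is complete iff the instance has no solution.
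\end{proof}

\section{Conclusions}

We have determined when tuning the weights of a linear multi-task network reaches all of its optimal trade-offs, a question previously answered at widths $1$ and $k-1$. At every width, \emph{scalarization is complete exactly when a signed graph of minors of the task Gram matrix is balanced}. Unless the tasks split into orthogonal groups, this is also the condition for the optimal representation to be unique at all positive weights. A single tie therefore proves that some Pareto optimum cannot be reached.

The condition can be tested in polynomial time at any fixed width, but no polynomial test covers all widths unless $\mathrm P=\mathrm{NP}$. Our proofs concern global optima, squared losses and linearly independent projected targets. Dependent targets and non-linear networks are not covered.

\begin{thebibliography}{99}
\bibitem{abb} K.~J. Arrow, E.~W. Barankin, and D.~Blackwell. Admissible points of convex sets. In \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.
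\bibitem{erickson} J.~Erickson. New lower bounds for convex hull problems in odd dimensions. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{harary} F.~Harary. On the notion of balance of a signed graph. \emph{Michigan Math. J.}, 2, 1953.
\bibitem{hestenes} M.~R. Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.}, 4, 1969.
\bibitem{horn} A.~Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.}, 76, 1954.
\bibitem{hu} Y.~Hu, R.~Xian, Q.~Wu, Q.~Fan, L.~Yin, and H.~Zhao. Revisiting scalarization in multi-task learning: A theoretical perspective. In \emph{NeurIPS}, 2023.
\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}, Chapter II. Springer, 1966.
\bibitem{khachiyan} L.~Khachiyan. On the complexity of approximating extremal determinants in matrices. \emph{J. Complexity}, 11, 1995.
\bibitem{ks} J.~Klemenc and A.~Scagliotti. Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493, 2026.
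\bibitem{kurin} V.~Kurin, A.~De~Palma, I.~Kostrikov, S.~Whiteson, and M.~P. Kumar. In defense of the unitary scalarization for deep multi-task learning. In \emph{NeurIPS}, 2022.
\bibitem{lombardi} M.~Lombardi, F.~Baldo, A.~Borghesi, and M.~Milano. An analysis of regularized approaches for constrained machine learning. arXiv preprint, 2020.
\bibitem{lh} H.~C. Longuet-Higgins. The intersection of potential energy surfaces in polyatomic molecules. \emph{Proc. R. Soc. Lond. A}, 344, 1975.
\bibitem{xin} D.~Xin, B.~Ghorbani, A.~Garg, O.~Firat, and J.~Gilmer. Do current multi-task optimization methods in deep learning even help? In \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
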